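# The Sharp Recovery Threshold of the Stochastic Block Model with a Majority of Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the semirandom stochastic block model, $\alpha n$ of $n$ nodes form a community. They connect to each other with probability $a/n$ and to the remaining nodes with probability $b/n$, and an adversary chooses all other edges. Steinhardt, Charikar and Valiant showed that a list of $O(1/\alpha)$ sets can approximately recover the community once $(a-b)^2/a\gg\log(1/\alpha)/\alpha^2$, and conjectured that this is tight. We prove the conjecture for constant $a,b$ with bounded ratio, and we determine the constant. As $\alpha\to0$, the threshold is $\alpha^2\mathcal D(a,b)=\log(1/\alpha)$, where $\mathcal D$ is an explicit infimum of Rényi-type divergences of order greater than two. For $a/b\to1$ this reads $(a-b)^2/b=(6-4\sqrt2)\log(1/\alpha)/\alpha^2$. The result holds for both directed and undirected graphs.

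## 1 Introduction

The stochastic block model (SBM) is the standard testbed for community detection, and its limits on graphs of bounded average degree have been studied in depth [1, 2, 7, 14]. Since real networks contain nodes that follow no model, much work allows some nodes or edges to be corrupted. When the corrupted fraction is small, strong guarantees are now available [5, 10, 12].

Less is known when one models only the community of interest and assumes nothing about the rest of the network. This viewpoint goes back to Feige and Kilian [11], and was brought to the SBM by Charikar, Steinhardt and Valiant [6]. It combines three features:

- **Community structure:** an $\alpha$ fraction of the nodes connect to each other at rate $a$, and to other nodes at rate $b<a$.
- **Bounded degrees:** $a$ and $b$ do not grow with the network.
- **A majority of outliers:** all remaining edges are chosen by an adversary who sees the random ones.

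The adversary can create $1/\alpha$ equally plausible communities, so the goal is a list of $O(1/\alpha)$ candidates. Such a list can be found in polynomial time when $(a-b)^2/a\gg\log(1/\alpha)/\alpha^3$ [6]. Steinhardt, Charikar and Valiant [16] showed that, with unlimited computation, it suffices that
$$\frac{(a-b)^2}{a}\gg\frac{\log(1/\alpha)}{\alpha^2}.\tag{1.1}$$
Up to the logarithm, this is the Kesten–Stigum bound, the conjectured *computational* threshold of the ordinary SBM. They conjectured that (1.1) is tight *statistically* [16, Section 1.2]. Steinhardt made a corresponding conjecture for undirected graphs, up to logarithmic factors [15, Conjecture 1.5].

The evidence so far comes from planted clique. Steinhardt [15] proved that semirandom cliques of size $o(\sqrt n)$ cannot be recovered, and algorithms now nearly match this bound [3, 4]. At bounded degree, the best lower bound we know of is the one inherited from the ordinary SBM. It has order $\log(1/\alpha)/\alpha$ [2], a factor $1/\alpha$ short of (1.1).

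### 1.1 Our Contributions

We prove that (1.1) is tight, including the logarithm, whenever $a/b$ is bounded. We also locate the threshold up to a factor $1+o(1)$, which requires a better estimator as well as a lower bound.

We build on two earlier ideas. The first is the packing argument of [15, 16]: if plausible communities are nearly disjoint, there are few of them. The second is Steinhardt's strategy [15] of constructing a graph in which each node lies in many symmetric communities. Three difficulties remain.

(1) Comparing edge densities does not give the right constant. Our estimator counts the rare nodes that have unusually many neighbors in a small set, in the spirit of higher criticism [9].

(2) Overlapping communities intersect in linearly many nodes, and so create correlations among edges that should be independent. We cancel these correlations with a small group of *balancers*, which are nodes that belong to no community. Using one mixture component to offset another is familiar from robust estimation [8]. Here a single component must do so for all communities at once. The threshold appears as the point up to which it can be given a nonnegative density.

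(3) At bounded degree, any fixed error in a degree distribution is detectable as $n\to\infty$. We therefore match these distributions exactly, and prove a symmetry inequality showing that the remaining error is hidden.

The results are information-theoretic, and our estimator takes exponential time. We do not address the polynomial-time threshold, or parameters that vary with $n$.

### 1.2 Notation

We write $[m]=\{1,\dots,m\}$, and $\mathrm{Poi}(\mu)$ for a Poisson variable of mean $\mu$. Logarithms are natural, and $\lambda:=\log(1/\alpha)$. The $L^2$ norm of a random variable $f$ is $\|f\|$, and the Frobenius norm of a matrix is $\|\cdot\|_F$. For disjoint sets of nodes, $e(U,V)$ is the number of edges from $U$ to $V$, and $\deg_U(v):=e(U,\{v\})$.

## 2 Problem Setup

Fix $\alpha\in(0,1)$ and $a>b>0$, and let $k=\lfloor\alpha n\rfloor$. The community $S$ is a uniformly random $k$-subset of $[n]$. For $u\in S$ and $v\ne u$, the edge from $u$ to $v$ is present with probability $a/n$ if $v\in S$, and with probability $b/n$ otherwise. These edges are independent, and we call them the *view* of $S$.

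An adversary sees $S$ and its view, and chooses all other edges. We treat two versions together.

- In the **directed model** [6, 16], the adversary chooses all edges that start outside $S$.
- In the **undirected model** [15], it chooses all edges with both ends outside $S$.

An estimator sees the graph and the parameters, and returns a list of sets of size at most $k$. It *achieves overlap $\delta$* if some set $T$ in the list satisfies $|T\cap S|\ge\delta k$. Picking one set at random from a list of length $O(1/\alpha)$ succeeds with probability $\Omega(\alpha)$, which is the form of the guarantee in [16].

## 3 Algorithm: A Tail-Counting Approach

Define
$$\Delta(\beta):=a^\beta b^{1-\beta}-\beta a+(\beta-1)b,\qquad \mathcal D=\mathcal D(a,b):=\inf_{\beta>2}\frac{\Delta(\beta)}{\beta-2}.$$
Thus $\Delta(\beta)/(\beta-1)$ is the Rényi divergence of order $\beta$ between $\mathrm{Poi}(a)$ and $\mathrm{Poi}(b)$.

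Suppose that two candidate communities share a set $U$. A node that belongs to only one of them should connect to $U$ at rate $a$ according to one candidate, and at rate $b$ according to the other. We look for this conflict in the upper tail of $\deg_U$. The following lemma, proved in Appendix A, says where to look.

**Lemma 1.** *For $\varepsilon\in(0,1)$ and $\rho>1$ there is $c>0$ such that the following holds for all sufficiently small $\alpha$ and all $b<a\le\rho b$. Put $h_0=(1+\varepsilon/2)\lambda/\mathcal D$. There is a number $z$ for which $P_a:=\mathbb P(\mathrm{Poi}(h_0a)\ge z)$ and $P_b:=\mathbb P(\mathrm{Poi}(h_0b)\ge z)$ satisfy*
$$P_a\ge\alpha^{1-c},\qquad P_b\le\alpha^{1+c}P_a.$$

**Our algorithm.** Let $h=\lfloor h_0n\rfloor$ and $N=kP_a/6$. Call a $k$-set $T$ *admissible* if it passes two tests.

- **Tail test.** For every $U\subset T$ of size $h$, the inequality $\deg_U(v)\ge z$ holds for at least $3N$ nodes of $T\setminus U$, and for at most $N$ nodes outside $T$.
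- **Density test.** Let $U\subset T$ and $V$ be any disjoint sets with $|U|\ge2N$ and $\alpha^{c/2}k\le|V|\le k$. Then $e(U,V)$ is greater than $\frac{a+b}{2n}|U||V|$ if $V\subset T$, and less than this value if $V\cap T=\emptyset$.

Return a maximal family of admissible sets whose pairwise intersections have fewer than $h$ nodes.

## 4 Theoretical Guarantees

### 4.1 Additional Notation and Preliminary Facts

Suppose that $a\le\rho b$, and put $\xi=a/b-1$. By Taylor's formula,
$$\Delta(\beta)=b\big[(1+\xi)^\beta-1-\beta\xi\big]=b\beta(\beta-1)\int_0^\xi(\xi-u)(1+u)^{\beta-2}\,du.\tag{4.1}$$
The integral increases with $\beta$. The function $\beta(\beta-1)/(\beta-2)$ has minimum $3+2\sqrt2$, attained at $\beta=2+\sqrt2$. Also $\Delta(3)=b\xi^2(3+\xi)$. Hence
$$\frac{3+2\sqrt2}{2}\cdot\frac{(a-b)^2}{b}\le\mathcal D\le(\rho+2)\frac{(a-b)^2}{b},\tag{4.2}$$
and the lower bound is asymptotically exact as $a/b\to1$. Since $\Delta(\beta)\ge b\xi^2$ for $\beta\ge2$, the infimum defining $\mathcal D$ is attained at some $\beta_*\in[2+\frac1{\rho+2},\,4]$.

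Next, let $X=(X_\omega)_{\omega\in\Omega}$ be finitely many independent $\mathrm{Poi}(\mu_0)$ variables, and write $X_C$ for the restriction of $X$ to $C\subset\Omega$. For a function $u>-1$ on $\Omega$, define
$$\mathcal E(u)=\prod_\omega(1+u(\omega))^{X_\omega}e^{-\mu_0u(\omega)},\qquad \mathcal E_2(u)=\mathcal E(u)-1-\sum_\omega u(\omega)(X_\omega-\mu_0).$$
Then $\mathcal E(u)$ is the density of the Poisson law with means $\mu_0(1+u)$. With $G(y)=e^y-1-y$ and $\langle u,u'\rangle=\mu_0\sum_\omega u(\omega)u'(\omega)$, direct computation gives
$$\mathbb E\,\mathcal E_2(u)\mathcal E_2(u')=G(\langle u,u'\rangle),\qquad \mathbb E[\mathcal E_2(u)\mid X_C]=\mathcal E_2(u\mathbf 1_C).\tag{4.3}$$
If $\mathbb Ef=0$ and the sets $C_i$ are disjoint, Bessel's inequality gives
$$\sum_i\big\|\mathbb E[f\mid X_{C_i}]\big\|^2\le\|f\|^2.\tag{4.4}$$

### 4.2 The Recovery Threshold

Both theorems apply to the directed and the undirected model.

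**Theorem 1 (Recovery).** *For $\varepsilon\in(0,1)$ and $\rho>1$ there are $c,\alpha_0>0$ with the following property. Suppose that $\alpha\le\alpha_0$, $b<a\le\rho b$, and*
$$\alpha^2\mathcal D(a,b)\ge(1+\varepsilon)\log(1/\alpha).$$
*Then against every adversary, with probability $1-e^{-\Omega(n)}$, our algorithm returns at most $5/(\varepsilon\alpha)$ sets and achieves overlap $1-\alpha^{c/2}$.*

**Theorem 2 (Impossibility).** *For $\varepsilon,\delta\in(0,1)$, $\rho>1$ and $C_0\ge1$ there is $\alpha_0>0$ with the following property. Suppose that $\alpha\le\alpha_0$, $b<a\le\rho b$, and*
$$\alpha^2\mathcal D(a,b)\le(1-\varepsilon)\log(1/\alpha).$$
*Then there is an integer $J$ such that, for all large $n$ with $J\mid k$, some adversary ensures the following.*

1. *Every estimator returning at most $C_0/\alpha$ sets achieves overlap $\delta$ with probability at most $\delta$.*
2. *In the directed model, every estimator returning one set achieves overlap $\delta$ with probability at most $\delta\alpha$.*

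The divisibility condition avoids rounding in the construction, and holds for infinitely many $n$. We note three consequences.

- **The conjecture.** By (4.2), $\mathcal D$ has order $(a-b)^2/a$ when $a/b$ is bounded. So (1.1) is tight, and the statistical threshold exceeds the Kesten–Stigum bound by a factor of order $\log(1/\alpha)$.
- **Weak signal.** As $a/b\to1$, the threshold becomes $(a-b)^2/b=(6-4\sqrt2)\log(1/\alpha)/\alpha^2$.
- **Large ratio.** By (4.2), $\mathcal D$ exceeds $(a-b)^2/a$ by a factor of at least $a/b$. Theorem 1 therefore shows that (1.1) is not tight uniformly in $a/b$, so the conjecture needs a restriction on this ratio.

## 5 Proof of Theorem 1

The hypothesis gives $h_0\le\alpha^2\frac{1+\varepsilon/2}{1+\varepsilon}$. For large $n$, Lemma 1 gives $N\ge\alpha^{2-c}n/7$.

*The set $S$ is admissible.* Fix $U\subset S$ of size $h$. The degrees $\deg_U(v)$, $v\notin U$, are independent. They converge in law to $\mathrm{Poi}(h_0a)$ inside $S$ and to $\mathrm{Poi}(h_0b)$ outside $S$. For small $\alpha$ and large $n$, the two counts in the tail test are therefore binomial, with means at least $5N$ and at most $N/2$. By Chernoff's bound, $U$ violates the test with probability at most $2e^{-N/6}$. There are at most $\exp(\alpha^2n(\lambda+1))$ choices of $U$, so a union bound applies.

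In the density test there are at most $\exp(k(\lambda+3))$ pairs $(U,V)$. Each violates the test with probability at most $\exp(-|U||V|(a-b)^2/(8an))$. By (4.2),
$$\frac{(a-b)^2}{a}\ge\frac{\lambda}{\alpha^2\rho(\rho+2)}.$$
The exponent is thus at least a constant times $\alpha^{-c/2}\lambda k$, and the union bound applies again. Both tests depend only on the view of $S$.

*Admissible sets are nearly disjoint or nearly equal.* Let $T,T'$ be admissible with $|T\cap T'|\ge h$, and choose $U\subset T\cap T'$ of size $h$. At least $3N$ nodes of $T'$ have $\deg_U\ge z$, and at most $N$ of these lie outside $T$. Hence $|T\cap T'|\ge2N$. If $|T'\setminus T|\ge\alpha^{c/2}k$, the density tests of $T$ and $T'$ contradict each other on the pair $(T\cap T',\,T'\setminus T)$. So $|T\cap T'|\ge(1-\alpha^{c/2})k$.

By maximality, some returned set meets $S$ in at least $h$ nodes. This set has the claimed overlap.

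*The list is short.* Suppose that it contains $M$ sets, of which $d_v$ contain the node $v$. By Cauchy–Schwarz,
$$M^2k^2/n\le\sum_vd_v^2\le Mk+M^2h.$$
Thus $M\le k/(k^2/n-h)\le5/(\varepsilon\alpha)$ for large $n$. ∎

## 6 Proof of Theorem 2

### 6.1 Roadmap of the Proof

For a large constant $L$, we construct a random graph with about $L/\alpha$ symmetric communities, each of which has nearly the correct view. There are three steps.

1. Most nodes receive $L$ labels, and each label places the node in one community. The other nodes are balancers.
2. We choose the balancers' edges so that the degree of an outside node into a community has the correct law. Its full connection pattern is correct up to a $\chi^2$ error of $o(\alpha)$.
3. These errors add up to $o(k)$, and they depend on the unobserved labels of the $k$ members. A second moment calculation over overlap matrices, as in [2, 14], shows that averaging over these labels hides them.

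In Steps 1 and 2, $O(\cdot)$ and $o(\cdot)$ refer to $\alpha\to0$. They are uniform in $(a,b)$, with $\varepsilon,\rho,L$ fixed. In Step 3, all parameters are fixed and $n\to\infty$.

### 6.2 Step 1: A Graph with Many Communities

Set
$$L=\lceil8C_0/\delta^2\rceil,\qquad m=\lfloor(1-\varepsilon/4)/\alpha\rfloor,\qquad J=m^{L-1},\qquad\Omega=[m]^L.$$
Assign types to nodes uniformly at random, so that each type $\omega\in\Omega$ is held by exactly $k/J$ nodes. The remaining $n-mk$ nodes are balancers, and have the special type $\circ$.

A *slice* is a set $B=\{\omega:\omega_i=j\}$. A *cell* is the intersection of two slices in different coordinates. The community $S_B$ consists of the $k$ nodes whose types lie in $B$. There are $Lm$ communities, and any two share at most $k/m$ nodes.

Put $p_0=1-(1-1/m)^{L-1}$ and $\kappa=\xi p_0/(1-p_0)=O(\xi/m)$. For $\sigma,\omega\in\Omega$, define
$$u_\sigma(\omega)=\begin{cases}\xi&\text{if }\sigma_i=\omega_i\text{ for some }i,\\-\kappa&\text{otherwise.}\end{cases}$$
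Edges are generated as follows.

- Each possible edge between nodes of types $\omega,\sigma\in\Omega$ is present independently, with probability $b(1+u_\sigma(\omega))/n$. This rule is symmetric, so it applies in both models.
- Each balancer independently draws $X\in\mathbb N^\Omega$ from a law $\nu$ chosen in Step 2. For each $\omega$, it receives edges from $\min(X_\omega,k/J)$ distinct uniformly chosen nodes of type $\omega$.

There are no other edges.

Let $\theta=\alpha b$, and let $Q$ be the law under which the $X_\omega$ are independent $\mathrm{Poi}(\theta/J)$ variables. Until Step 3, densities, expectations and norms refer to $Q$.

Fix a slice $B$, and let $D_B=\sum_{\omega\in B}X_\omega$, which has law $\mathrm{Poi}(\theta)$. As $n\to\infty$, the numbers of edges that a node of type $\sigma\notin B$ receives from the types in $B$ have density
$$f_\sigma=\mathcal E(u_\sigma\mathbf 1_B).$$
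Our choice of $\kappa$ makes $\sum_{\omega\in B}u_\sigma(\omega)=0$, so $\mathbb E[f_\sigma\mid D_B]=1$. Let $F$ be the average of $f_\sigma$ over $\sigma\in\Omega\setminus B$.

Among the nodes outside $S_B$, the fraction of balancers tends to $w=(1-m\alpha)/(1-\alpha)$. For small $\alpha$, we have $w\in[\varepsilon/4,1/2]$.

### 6.3 Step 2: Construction of the Balancers

Call a law on $\mathbb N^\Omega$ *symmetric* if it is invariant under permutations of the $L$ coordinates, and under permutations of the labels within each coordinate.

**Lemma 2.** *There is a symmetric law $\nu$ with bounded density, whose marginal density $f_\circ$ on $B$ satisfies*
$$\mathbb E[f_\circ\mid D_B]=1\qquad\text{and}\qquad\eta:=\|(1-w)F+wf_\circ-1\|^2=o(1/m).$$

The proof occupies the next four subsections. Put $t=\xi^2\theta/m$. For small $\alpha$, the hypothesis of Theorem 2 and (4.2) give
$$\alpha\mathcal D/m\le(1-\varepsilon/2)\log m,\qquad e^t\le m^{0.35}.\tag{6.1}$$

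#### 6.3.1 The leading term of $F$

For a cell $C$, put $\psi_C=\mathcal E_2(\xi\mathbf 1_C)$. Let $H=\frac1m\sum_{C\subset B}\psi_C$, a sum over $(L-1)m$ cells. We claim that
$$\|F-1-H\|^2=O(e^{2t}/m^2)=o(1/m).\tag{6.2}$$

The average of $u_\sigma$ over $\sigma\notin B$ is constant on $B$ and sums to zero there, so it vanishes on $B$. Hence $F-1$ is the average of $\mathcal E_2(u_\sigma\mathbf 1_B)$.

Each $\sigma\notin B$ *selects* the $L-1$ cells of $B$ that agree with it in one coordinate. Write
$$u_\sigma\mathbf 1_B=\xi\sum_{C\text{ selected}}\mathbf 1_C+r_\sigma.$$
The function $r_\sigma$ is $O(\xi)$ where two selected cells meet, and $O(\xi/m)$ elsewhere. The meeting points form an $O(m^{-2})$ fraction of $B$, and an $O(1/m)$ fraction of any cell. Consequently, $\langle r_\sigma,r_{\sigma'}\rangle$ and $\langle r_\sigma,\xi\mathbf 1_C\rangle$ are $O(t/m)$. Moreover, $\langle\xi\mathbf 1_C,\xi\mathbf 1_{C'}\rangle$ equals $t$ if $C=C'$, and is at most $t/m$ otherwise.

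Two independent types have $j\sim\mathrm{Bin}(L-1,1/m)$ selected cells in common. By (4.3),
$$\|F-1\|^2=\mathbb E_j\,G\big(jt+O(t/m)\big)=\frac{L-1}{m}G(t)+O(e^{2t}/m^2).$$
Here $j=0$ contributes $O(t^2/m^2)$, and each $j\ge2$ contributes $O((e^t/m)^j)$. A given cell is selected with probability $1/m$, so (4.3) gives the same expression for $\mathbb E[(F-1)H]$ and for $\|H\|^2$. Expanding the square proves (6.2).

#### 6.3.2 Cancelling the leading term

Let $\tilde\psi_C$ be $\psi_C\mathbf 1\{|\psi_C|\le m^{1-\varepsilon/4}\}$ minus its mean. By (6.1),
$$\mathbb E\,\mathcal E(\xi\mathbf 1_C)^{\beta_*}=\exp\big(\alpha\Delta(\beta_*)/m\big)\le m^{(1-\varepsilon/2)(\beta_*-2)}.$$
The linear term in $\psi_C$ has fourth moment $\xi^2t+3t^2=O(\log^2m)$. Since $\beta_*\le4$, and $\beta_*-2$ is bounded away from zero,
$$\|\psi_C-\tilde\psi_C\|^2\le\frac{\mathbb E|\psi_C|^{\beta_*}}{m^{(1-\varepsilon/4)(\beta_*-2)}}=o(1).\tag{6.3}$$
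This is where the exact value of the threshold is used.

Put $K_0=5(1-w)/w$ and $K=\binom L2K_0$, and define $g_C=-K\tilde\psi_C/m$. Then
$$\mathbb Eg_C=0,\qquad|g_C|\le2Km^{-\varepsilon/4}<1,\qquad\|g_C\|^2\le K^2e^t/m^2.$$
Each pair of coordinates partitions $\Omega$ into $m^2$ cells. The product of $1+g_C$ over these cells is a probability density. Let $\nu_1$ be the average of these $\binom L2$ laws, and let $F_1$ be its marginal density on $B$.

For a given pair, the marginal density on $B$ is
$$\prod_C\big(1+\mathbb E[g_C\mid X_{C\cap B}]\big).\tag{6.4}$$
The factors are independent with mean one. Let $v$ be the sum of their variances. There are two cases.

- *The pair includes the coordinate that defines $B$.* Then $m$ of its cells lie in $B$ and the others miss $B$, so $v\le K^2m^{-0.65}$. The product differs from $1+\sum_{C\subset B}g_C$ by a term of squared norm at most $G(v)=o(1/m)$. By (6.3), replacing $\tilde\psi_C$ with $\psi_C$ in this sum also costs $o(1/m)$ in squared norm.
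- *The pair does not include that coordinate.* Then $C\cap B$ is one of $m$ equal parts of $C$. By (4.3), (4.4) and (6.3),
$$\|\mathbb E[\tilde\psi_C\mid X_{C\cap B}]\|^2\le2G(t/m)+o(1/m)=o(1/m).$$
Hence $v=o(1/m)$, and the product differs from $1$ by a term of squared norm $o(1/m)$.

Averaging over the pairs gives
$$\|F_1-1+K_0H\|^2=o(1/m).\tag{6.5}$$

#### 6.3.3 Removing overrepresented degrees

Let $p=m^{\varepsilon/4}/(2K)$. When $|pg|\le1$, we have $(1+g)^p\le1+pg+p^2g^2$. Each product (6.4) therefore has $p$-th moment at most $e^{p^2v}\le3$. By convexity, $\mathbb EF_1^p\le3$.

Call an integer $d$ *heavy* if $\mathbb E[F_1\mid D_B=d]>2$. By Jensen's and Markov's inequalities, the $\nu_1$-probability that some slice has a heavy total is
$$\zeta_0\le3Lm\,2^{1-p}.$$
Define $\nu_2$ by sampling from $\nu_1$ and, if some slice has a heavy total, replacing the sample with a fresh one from $Q$.

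The marginal density of $\nu_2$ on $B$ is $F_2=F_1-F'+\zeta_0$, where $0\le F'\le F_1$ and $\mathbb EF'=\zeta_0$. Since $\|F'\|^2\le(\zeta_0\,\mathbb EF_1^3)^{1/2}=o(1/m)$, the bound (6.5) also holds for $F_2$. In addition,
$$0\le\mathbb E[F_2\mid D_B]\le3.$$

#### 6.3.4 Making the degree distribution exact

Define $\phi(d)=\frac14\big(1-\mathbb E[F_2\mid D_B=d]\big)$. Then $|\phi|\le1/2$ and $\mathbb E\phi(D_B)=0$. Equations (6.2) and (6.5), together with $\mathbb E[F\mid D_B]=1$, give $\|\phi(D_B)\|^2=o(1/m)$.

For each coordinate $i$, let $W_i$ be the product of $1+\phi(D_{B'})$ over the $m$ slices $B'$ in that coordinate. These factors are independent, so for each fixed real $s$,
$$\mathbb EW_i^s=1+o(1).$$
Let $X_{\rm tot}=\sum_\omega X_\omega$ and $Z=\mathbb E[W_1\mid X_{\rm tot}]$. Define
$$W=Z^{-(L-1)}\prod_{i=1}^LW_i.$$

Given $X_{\rm tot}$, a sample from $Q$ consists of that many independent uniform points of $\Omega$. Slice totals in different coordinates are therefore conditionally independent. It follows that the conditional expectation of $W$, given the slice totals in coordinate $i$, is $W_i$. So $W$ is the density of a symmetric law $\nu_3$, whose marginal density $F_3$ on $B$ satisfies
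$$\mathbb E[F_3\mid D_B]=1+\phi(D_B).$$
By Cauchy–Schwarz and Jensen's inequality,
$$\mathbb EW^2=\mathbb E\Big[Z^{-2(L-1)}\,\mathbb E[W_1^2\mid X_{\rm tot}]^L\Big]\le\big(\mathbb EW_1^{-4(L-1)}\;\mathbb EW_1^{4L}\big)^{1/2}=1+o(1).$$
Applying (4.4) to the $m$ slices parallel to $B$, and using symmetry, we obtain $\|F_3-1\|^2=o(1/m)$.

Finally, set $\nu=\frac15\nu_2+\frac45\nu_3$. This law is symmetric and has bounded density. The definition of $\phi$ gives $\mathbb E[f_\circ\mid D_B]=1$. Up to an error of squared norm $o(1/m)$,
$$(1-w)F+wf_\circ-1=(1-w)H-\tfrac w5K_0H=0.$$
This proves Lemma 2. ∎

### 6.4 Step 3: Verification of the View

Let $\mathbb P_*$ be the joint law of $S_B$ and its view in our graph. By symmetry it does not depend on $B$. Let $\mathbb P_0$ be the joint law of $S$ and its view in the model of Section 2.

**Lemma 3.** *If $\alpha$ is small enough, then $\limsup_n d_{\rm TV}(\mathbb P_*,\mathbb P_0)\le\eta/\alpha$.*

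*Proof.* By Lemma 2 we may assume that $\eta/\alpha\le1/16$. Condition on $S_B$, which is a uniform $k$-set. The edges inside $S_B$ have exactly the correct law, and are independent of the types and of the other edges. It remains to treat the $n'=n-k$ *columns*, that is, the sets of neighbors in $S_B$ of the outside nodes. Their joint law is the same in the directed and undirected constructions.

*Poisson approximation.* We replace each column by an ordered list, generated as follows. First draw its length $D\sim\mathrm{Poi}(\theta)$.

- Under $\mathbb P_0$, choose $D$ distinct uniform nodes of $S_B$.
- Under $\mathbb P_*$, a column of type $\sigma$ (possibly $\circ$) draws a sequence in $B^D$ with density $f_\sigma$ relative to the uniform law. It then chooses distinct uniform nodes having these types.

The second rule makes sense because $\mathbb E[f_\sigma\mid D_B]=1$. In both cases, a column with $D>\log n$ is replaced by a special symbol.

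We use the bound $\mathrm{KL}(\mathrm{Bin}(r,q)\,\|\,\mathrm{Poi}(rq))\le q^2/(1-q)$ from [13]. It shows that passing to Poisson counts costs $O(n^{-2})$ in squared Hellinger distance per column. Rounding $\alpha n$ to $k$ has the same cost, and $\mathbb P(D>\log n)=o(1/n)$. It therefore suffices to compare the two modified laws.

*The second moment.* Let $\pi,\pi'$ be independent assignments of types to $S_B$. Their overlap is the doubly stochastic $J\times J$ matrix
$$O_{\omega\omega'}=\frac Jk\,\big|\pi^{-1}(\omega)\cap\pi'^{-1}(\omega')\big|.$$
Let $R$ be $O$ minus the matrix with all entries $1/J$, and let
$$I(O)=\frac1J\sum_{\omega,\omega'}O_{\omega\omega'}\log(JO_{\omega\omega'}).$$
Let $\Gamma_{\sigma\sigma'}$ be the $\mathbb P_0$-inner product of the one-column likelihood ratios for $(\sigma,\pi)$ and $(\sigma',\pi')$. The second moment of the full likelihood ratio is
$$\mathcal M=\mathbb E\prod_{v\notin S_B}\Gamma_{\sigma_v\sigma'_v},$$
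where $(\sigma_v)$ and $(\sigma'_v)$ are independent uniform arrangements of the outside types, independent of $\pi,\pi'$.

*One column.* Draw $D$ independent uniform nodes of $S_B$. Let $\boldsymbol\omega,\boldsymbol\omega'$ be their type sequences under $\pi,\pi'$. Let $s_D$ be the probability that the nodes are distinct, and let $s(\boldsymbol\omega)$ be this probability given $\boldsymbol\omega$. A list of distinct nodes has likelihood ratio $f_\sigma(\boldsymbol\omega)s_D/s(\boldsymbol\omega)$. Given $D\le\log n$, the inner product is therefore
$$\mathbb E\Big[f_\sigma(\boldsymbol\omega)f_{\sigma'}(\boldsymbol\omega')\,\mathbf 1\{\text{distinct}\}\,\frac{s_D}{s(\boldsymbol\omega)s(\boldsymbol\omega')}\Big].$$
Expand the indicator and the three probabilities by inclusion–exclusion over colliding pairs. The terms with one collision give $1/k$ times a polynomial in $O$. Since $f_\sigma\le A^{1+D}$ for a constant $A$, the remainder is $O(D^4A^{2D}/k^2)$. Averaging over $D$ gives, uniformly in the overlap,
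$$\Gamma_{\sigma\sigma'}=\mathbb E_D\langle f_\sigma,O^{\otimes D}f_{\sigma'}\rangle+\Upsilon_{\sigma\sigma'}(O)/k+o(1/k),\tag{6.6}$$
with $\Upsilon_{\sigma\sigma'}$ continuous. From here on, inner products refer to the uniform law on $B^D$. In particular, $\Gamma_{\sigma\sigma'}$ is bounded, is at least $e^{-\theta}$, and tends to $1$ when $R\to0$ and $n\to\infty$.

*Averaging over the outside types.* Let $w_\sigma$ be the fraction of outside nodes with type $\sigma$, and put $\bar\Gamma=\sum w_\sigma w_{\sigma'}\Gamma_{\sigma\sigma'}$. A uniform arrangement is an i.i.d. sample conditioned on its histogram. Hence
$$\mathcal M=\mathbb E\big[\varrho_n\bar\Gamma^{\,n'}\big].$$
Here $\varrho_n$ is a ratio of two probabilities that $n'$ i.i.d. pairs of types have both of the prescribed histograms. The pairs have law $w_\sigma w_{\sigma'}\Gamma_{\sigma\sigma'}/\bar\Gamma$ in the numerator, and law $w_\sigma w_{\sigma'}$ in the denominator.

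These laws lie in a compact family of fully supported laws on a fixed finite set, so the lattice local limit theorem applies uniformly. In the denominator, the prescribed histograms are the mean, where the Gaussian density is largest. Thus $\varrho_n$ is uniformly bounded, and $\varrho_n\le1+o(1)$ when $R\to0$.

*Averaging over the overlap.* Put $g=\sum_\sigma w_\sigma f_\sigma-1$. It converges in $L^2$ to the function in Lemma 2, whose squared norm is $\eta$. For each $D$, it has mean zero and is invariant under relabeling within the coordinates of $B$. Lemma 4 below and (6.6) give, for large $n$,
$$n'|\bar\Gamma-1|\le\frac{3(\eta+o(1))}{\alpha}\,kI(O)+O(1)\le\tfrac14kI(O)+O(1).$$
By Lemma 5, both $n'(\bar\Gamma-1)$ and its exponential are uniformly integrable.

By the central limit theorem for contingency tables, $\sqrt k\,R$ converges in law to a matrix $Y$. In an orthonormal basis of the mean-zero functions on $B$, the entries of $Y$ are independent standard normal variables.

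Now use the decomposition (6.7) below. Its terms of order at least three are $O(\|R\|_F^3)$, and so vanish after multiplication by $n'$. Identify each component $g_A$ with $|A|=2$ with a symmetric matrix $G_A$, so that $\|G_A\|_F=\|g_A\|$. Then $n'(\bar\Gamma-1)$ converges in law to a constant plus
$$\mathcal Q=\frac{1-\alpha}{\alpha}\,\mathbb E_D\sum_{|A|=2}\operatorname{tr}\big(G_AYG_AY^{\mathsf T}\big).$$
A single column, averaged over $\pi$, has exactly the law under $\mathbb P_0$. So $\mathbb E\bar\Gamma=1$, and by uniform integrability the limit is $\mathcal Q-\mathbb E\mathcal Q$.

The eigenvalues $y_i$ of the quadratic form $\mathcal Q$ satisfy
$$\Big(\sum_iy_i^2\Big)^{1/2}\le\frac1\alpha\,\mathbb E_D\sum_{|A|=2}\|G_A\|_F^2\le\frac\eta\alpha.$$
Therefore
$$\limsup_n\mathcal M\le\mathbb Ee^{\mathcal Q-\mathbb E\mathcal Q}=\prod_i\frac{e^{-y_i}}{\sqrt{1-2y_i}}\le e^{2\eta^2/\alpha^2}.$$
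The lemma follows from $d_{\rm TV}\le\frac12\sqrt{\mathcal M-1}$. ∎

### 6.5 Concluding the Proof

By Lemmas 2 and 3, we have $\zeta:=d_{\rm TV}(\mathbb P_*,\mathbb P_0)\le\delta^2/4$ for small $\alpha$ and large $n$.

Given $S$ and its view, the adversary *accepts* with probability $\min\{1,d\mathbb P_*/d\mathbb P_0\}$. If it accepts, it samples the remaining edges from our construction with a uniform slice $B$, conditioned on $S_B=S$ and on the view. It rejects with total probability $\zeta$. On acceptance, the joint sub-probability law of $S$ and the graph is dominated by the joint law of $S_B$ and our graph.

No set of size at most $k$ meets $j=\lceil2/\delta\rceil$ of our communities in $\delta k$ nodes each. Otherwise we would have $k\ge j\delta k-j^2k/(2m)$, which fails for large $m$. The slice $B$ is independent of our graph and its types. For a list of at most $M$ sets, it follows that
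$$\mathbb P(\text{acceptance and overlap }\delta)\le\frac{2M}{\delta Lm}\le\frac{\delta\alpha M}{2C_0}.$$
Taking $M\le C_0/\alpha$ and adding $\zeta$ proves part 1, whatever the adversary does on rejection.

For part 2, we specify what it does on rejection. Let $j_0=\lfloor n/k\rfloor$. The adversary draws a uniform permutation $\varphi$ of $[n]$ subject to two conditions: $\varphi^{j_0}$ is the identity, and $S,\varphi S,\dots,\varphi^{j_0-1}S$ are disjoint. It outputs the union of the images of the view under the powers of $\varphi$. This is legal in the directed model.

The output is $\varphi$-invariant, and the whole experiment is invariant under relabeling the nodes. Given rejection, $\varphi$, the graph and the unordered family $\{\varphi^iS\}$, the set $S$ is therefore uniform in that family. A set of size at most $k$ has overlap $\delta$ with at most $1/\delta$ of its members. The total success probability of a single set is thus at most
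$$\frac{\delta\alpha}2+\frac{\zeta}{\delta j_0}\le\delta\alpha.\qquad∎$$

### 6.6 Technical Lemmas

Identify $B$ with $[m]^{L-1}$, and let $\mathfrak G$ be the group that permutes the labels within each of these coordinates. Take $m$ large enough that $(m/(m-1))^{L-1}\le3/2$.

**Lemma 4.** *Let $g:B^D\to\mathbb R$ have mean zero and be invariant under the simultaneous action of $\mathfrak G$ on its arguments. Then, for every doubly stochastic matrix $O$,*
$$|\langle g,O^{\otimes D}g\rangle|\le3\|g\|^2I(O).$$

*Proof.* Let $g=\sum_{A\subset[D]}g_A$ be the Hoeffding decomposition. Each component is invariant. Since $\mathfrak G$ is transitive on $B$, the components with $|A|\le1$ vanish. Thus
$$\langle g,O^{\otimes D}g\rangle=\sum_{|A|\ge2}\langle g_A,R^{\otimes A}g_A\rangle.\tag{6.7}$$
Choose distinct $i,j\in A$, and let $R_i$ denote $R$ acting on the $i$-th argument. Since $R$ is a contraction,
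$$|\langle g_A,R^{\otimes A}g_A\rangle|\le\|R_i^{\mathsf T}g_A\|\,\|R_jg_A\|.$$
It suffices to prove that $\|R_jg_A\|^2\le3I(O)\|g_A\|^2$, because the same argument applies to the transpose.

We have $\|R_jg_A\|^2=\operatorname{tr}(R^{\mathsf T}R\,\Sigma)$, where $\Sigma$ is the partial trace of $g_A\otimes g_A$ over the other arguments. This operator is positive semidefinite and has trace $\|g_A\|^2$. It annihilates constants and commutes with $\mathfrak G$.

For $U\subset[L-1]$, let $\Pi_U$ project onto the functions that depend only on the coordinates in $U$ and have mean zero in each of them. The ranges of these projections are pairwise inequivalent irreducible representations of $\mathfrak G$, of dimension $(m-1)^{|U|}$. By Schur's lemma, $\Sigma$ is scalar on each of them. Hence
$$\|R_jg_A\|^2\le\|g_A\|^2\max_{U\ne\emptyset}\frac{\|R\,\Pi_U\|_F^2}{(m-1)^{|U|}}.$$

Let $(\omega,\omega')$ have law $O/J$. Then $\|R\,\Pi_U\|_F^2$ is at most the $\chi^2$ divergence of $(\omega,\omega'_U)$ from the uniform law. The corresponding density is at most $m^{|U|}$, and
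$$(y-1)^2\le2\max\{y,1\}\,(y\log y-y+1)\qquad(y\ge0).$$
By the data processing inequality, $\|R\,\Pi_U\|_F^2\le2m^{|U|}I(O)$. This proves the claim. ∎

The last lemma is the usual Laplace estimate for contingency tables.

**Lemma 5.** *For fixed $J$, the overlap of two independent uniform balanced assignments satisfies $\sup_k\mathbb E\,e^{kI(O)/2}<\infty$.*

*Proof.* The table of counts $kO/J$ is a uniform multinomial table conditioned on its margins. The conditioning event has probability $\Theta(k^{-(J-1)})$.

If some entry of $O$ is below $1/(2J)$, then $I(O)$ is bounded away from zero. There are polynomially many such tables, each with probability $O(k^{J-1}e^{-kI(O)})$. Together they contribute $o(1)$.

By Stirling's formula, every other table has probability $O(k^{-(J-1)^2/2}e^{-kI(O)})$. These matrices $O$ lie in a lattice of dimension $(J-1)^2$ and spacing $\Theta(1/k)$. By Pinsker's inequality, $I(O)$ is at least a constant times $\|R\|_F^2$. The sum of $e^{-kI(O)/2}$ over the lattice is therefore $O(k^{(J-1)^2/2})$, which completes the proof. ∎

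## Appendix A. Proof of Lemma 1

Let $c_0=1/(2\rho(\rho+2))$. The definition of $\mathcal D$, together with (4.1) and (4.2), gives
$$h_0\Delta(1+s)\ge\lambda\max\{(1+\varepsilon/2)(s-1),\;c_0s^2\}\qquad(s\ge0).\tag{A.1}$$
Define
$$\Psi(c)=\sup_{s\ge0}\Big[(1+c)s-\max\{(1+\varepsilon/2)(s-1),\;c_0s^2\}\Big].$$
For $0\le c\le\varepsilon/4$, the supremum is attained in a fixed compact interval, so $\Psi$ is continuous there. At $c=0$ the bracket is less than $1$ for every $s$. We can therefore fix $c>0$ with $\Psi(c)\le1-2c$.

Put $\mu=h_0a$, and set
$$z=\max\Big\{\mu,\ \frac{(1+c)\lambda+h_0(a-b)}{\log(a/b)}\Big\}.$$
At every integer $y\ge z$, the likelihood ratio of $\mathrm{Poi}(h_0a)$ to $\mathrm{Poi}(h_0b)$ is at least $e^{(1+c)\lambda}$. Hence $P_b\le\alpha^{1+c}P_a$.

Let $\mathcal I(y)=y\log(y/\mu)-y+\mu$ be the Poisson rate function. If $z=\mu$, then $\mathcal I(z)=0$. Otherwise, Legendre duality and (A.1) give
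$$\mathcal I(z)=\sup_{s\ge0}\big[s(1+c)\lambda-h_0\Delta(1+s)\big]\le(1-2c)\lambda.$$
By (4.2), $\mu\ge\lambda/(\rho^2(\rho+2))$. Thus $\mathcal I(z)=O(\mu)$, and so $z=O(\mu)$.

On $[\mu,\infty)$, the function $\sqrt{2\mathcal I}$ is $\mu^{-1/2}$-Lipschitz, because $x\log x-x+1\ge\frac12\log^2x$ for $x\ge1$. Hence
$$\mathcal I(y)\le(1-2c)\lambda+O(\sqrt\lambda)\qquad\text{for }y\in[z,\,z+2\sqrt\mu].$$
This interval contains at least $\sqrt\mu$ integers. By Stirling's formula, each has probability at least $e^{-\mathcal I(y)-1}/\sqrt y$. For small $\alpha$, summing gives
$$P_a\ge\exp\big(-(1-2c)\lambda-O(\sqrt\lambda)\big)\ge\alpha^{1-c}.\qquad∎$$
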